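# On the Strong Convergence of the Goldstein–Levitin–Polyak Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bertsekas proved that the limit points of the gradient projection method with his Armijo rule are stationary. In an infinite-dimensional space, however, a bounded sequence of iterates may have no limit point in norm. We study this question in $L^2$ for costs $g(Ax)$, where $A$ has finite rank and $g$ is continuously differentiable. If $g$ is quasiconvex and the constraint is imposed pointwise by closed convex sets with a square-integrable bound, then, with the usual Armijo test, the entire sequence converges in norm to a stationary point. If the constraint consists of square-integrable upper and lower bounds, then for arbitrary, possibly nonconvex, $g$ the sequence is relatively compact in norm and its limit points are stationary. For the nonnegativity constraint and a least squares cost with optimal value zero, norm convergence holds when the rank is at most two and can fail when it is three. This settles a conjecture of Bauschke and Borwein on alternating projections.**

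## I. Introduction

The method of Goldstein [1] and Levitin and Polyak [2] seeks a minimum of a continuously differentiable function $f$ on a closed convex subset $Q$ of a Hilbert space $H$ through the iteration

$$x_{k+1}=P_Q[x_k-a_k\nabla f(x_k)],\qquad x_0\in Q, \tag{1}$$

where $P_Q$ is the projection on $Q$. Bertsekas [3] selected $a_k$ by an Armijo search along the projection arc and proved that every limit point of $\{x_k\}$ is stationary. His Proposition 1 covers general $Q$ when $\nabla f$ is Lipschitz, and his Proposition 2 covers bounds on the variables without that hypothesis. He worked in $R^n$ and observed that the first result extends to Hilbert space. In $R^n$ the Lipschitz hypothesis was later removed for all closed convex sets [4], [5], and the theory now includes nonconvex sets [6] and momentum terms [7].

In $R^n$ every bounded sequence has a limit point to which these theorems apply. This is no longer so in continuous-time optimal control, whose discretizations were a principal motivation in [3]. Consider the problem

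$$\text{minimize } G(z(T))\quad\text{subject to}\quad \dot z=F(t)z+B(t)x,\quad x(t)\in U(t), \tag{2}$$

with given initial state and control $x\in L^2$. The feasible set is typically not compact, and the iterates might oscillate more and more rapidly as functions of $t$. The theorem of [3] would then be vacuous.

For convex costs the standard replacement is weak convergence; see, e.g., [8] for line search methods. It cannot be improved in general. Hundal [9] found a hyperplane and a closed convex cone for which alternating projections do not converge in norm. This is an instance of (1) in which $f$ is the square of one linear functional (see [10]). Norm convergence is known under further conditions, such as uniform convexity or a nonsingular, bang-bang structure of the solution [11], [12]. Even the nonnegativity constraint has caused difficulty. Bauschke and Borwein [13] proved norm convergence of alternating projections between the nonnegative cone and a hyperplane that meets it. They conjectured the same for every closed affine subspace of finite codimension that meets the cone; see also [14].

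We show here that the pointwise nature of the constraint supplies the missing compactness. The costs considered have the form

$$f(x)=g(Ax), \tag{3}$$

where $A:H\to R^m$ is bounded and linear and $g:R^m\to R$ is continuously differentiable. This class includes problem (2) with smooth $G$, and every smooth problem in $R^n$. Section II proves norm convergence for quasiconvex $g$ and pointwise convex constraints with a square-integrable bound. Section III proves relative compactness for nonconvex $g$ and square-integrable upper and lower bounds. It also shows that, for consistent least squares problems on the nonnegative cone, norm convergence is guaranteed exactly when $m\le2$. None of the convergence results assumes uniqueness of the solution, a constraint qualification, or the absence of singular arcs. Section IV gives the consequences for problem (2) and for the conjecture.

Throughout, $H=L^2(\Omega;R^d)$, where $\Omega$ is a $\sigma$-finite measure space whose measure is written $dt$. The inner product and norm of $H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition. We fix a probability measure $\pi$ with a bounded positive density with respect to $dt$, and *convergence in measure* refers to $\pi$.

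## II. The Armijo Rule with Pointwise Constraints

Let $Q\subset H$ be nonempty, closed, and convex, and let $f$ have the form (3). A point $\bar x\in Q$ is *stationary* if $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in Q$. Write $x(a)=P_Q[x-a\nabla f(x)]$.

*Armijo Step-Size Rule*

Fix $\sigma,\beta\in(0,1)$ and $0<\underline s\le\bar s$. At iteration $k$ choose $s_k\in[\underline s,\bar s]$, and let $a_k$ be the first of the numbers $a=s_k,\beta s_k,\beta^2s_k,\dots$ for which

$$f(x_k)-f[x_k(a)]\ge\sigma\langle\nabla f(x_k),x_k-x_k(a)\rangle. \tag{4}$$

In the second version of the rule, (4) is replaced by

$$f(x_k)-f[x_k(a)]\ge\sigma\|x_k-x_k(a)\|^2/a. \tag{5}$$

These are the two tests of [3]. We verify below that the search terminates.

We call $Q$ *decomposable* if $1_Ex+1_{\Omega\setminus E}\,y\in Q$ whenever $x,y\in Q$ and $E$ is measurable. Every set of the form

$$Q=\{x\in H\mid x(t)\in U(t)\text{ a.e.}\},\qquad U(t)\subset R^d\text{ closed and convex}, \tag{6}$$

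is closed, convex, and decomposable. We call $Q$ *dominated* if there is a square-integrable function $\omega$ such that $|x(t)|\le\omega(t)$ a.e. for each $x\in Q$.

*Proposition 1:* Let $f$ have the form (3), and let $\{x_k\}$ be generated by (1) with either version of the rule.

a) Every weak limit point of $\{x_k\}$ is stationary.

b) Assume that $Q$ is decomposable, that $g$ is quasiconvex, and that $f$ attains its minimum on $Q$. If test (5) is used, assume also that $\nabla f$ is Lipschitz on $Q$. Then the entire sequence converges weakly and in measure to a stationary point $x^*$.

c) If in b) the set $Q$ is dominated, then the minimum is automatically attained and $\|x_k-x^*\|\to0$.

When $\Omega$ is a single point and $A$ is the identity, part a) contains Propositions 1 and 2 of [3]. Its proof adapts familiar arguments [3]–[5], and the weak convergence in b) is obtained as in [15]. The new assertions are convergence in measure and in norm. We prepare the proof with two lemmas.

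*Lemma 1:* For $x,z\in Q$ and $a>0$, put $p=\nabla f(x)$, $y=x(a)$, and $n=x-ap-y$. Then

$$\langle n,y-z\rangle\ge0,\qquad \langle p,x-y\rangle\ge\|x-y\|^2/a, \tag{7}$$

$$2\langle n,y-z\rangle+2a\langle p,x-z\rangle\le\|x-z\|^2-\|y-z\|^2+2a\langle p,x-y\rangle. \tag{8}$$

*Proof:* The first inequality characterizes the projection, and the second is its case $z=x$. For (8), substitute the definition of $n$ and use

$$2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2.$$

Q.E.D.

The next lemma is the source of compactness. Its first half is related to the estimate of the variation of a reflection term by means of an interior point [16]. Its second half is related to Visintin's theorem [17], by which weak convergence in $L^1$ to a pointwise extreme point is strong. Here the limit need be neither interior nor extreme.

*Lemma 2:* Let $Q$ be closed, convex, and decomposable, and let $W$ be a finite-dimensional subspace of $H$. Suppose that $x_0\in Q$, that $x_{k+1}=P_Q(x_k+w_k)$ with $w_k\in W$, and that $x_k\to x^*$ weakly. Put $n_k=x_k+w_k-x_{k+1}$, and assume

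$$\sum_k\langle n_k,x_{k+1}-x^*\rangle<\infty. \tag{9}$$

Then

$$\int|\varphi'(x_k-x^*)|\,dt\to0\qquad\text{for every }\varphi\in H. \tag{10}$$

In particular, $x_k\to x^*$ in measure.

*Proof:* Let $D=\{v\in H\mid x^*+v\in Q,\ x^*-v\in Q\}$. We first prove (10) for $\varphi=v\in D$.

Let $\theta_k(t)=1$ where $v(t)'n_k(t)\ge0$, and $\theta_k(t)=-1$ elsewhere. By decomposability, $x^*+\theta_kv\in Q$. The projection inequality at this point gives

$$\int|v'n_k|\,dt=\langle n_k,\theta_kv\rangle\le\langle n_k,x_{k+1}-x^*\rangle.$$

By (9), the series $\sum_kv'n_k$ converges in $L^1$. Now

$$v'x_k=v'x_0+v'\sum_{j<k}w_j-\sum_{j<k}v'n_j,$$

and the left side converges weakly in $L^1$ to $v'x^*$. The middle term on the right therefore converges weakly as well. It stays in the finite-dimensional space $\{v'w\mid w\in W\}$, so it converges in norm. Thus $v'x_k\to v'x^*$ in $L^1$.

Next let $\varphi\in H$ be arbitrary, and define

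$$E_k=\{t\mid\varphi'(x_k-x^*)>0\},\qquad v_k=1_{E_k}(x_k-x^*).$$

The sequence $\{v_k\}$ is bounded. Suppose that it converges weakly to $v$ along a subsequence. Both $x^*+v_k$ and $x_k-v_k$ belong to $Q$ by decomposability. Since $Q$ is weakly closed, $v\in D$. By the first half of the proof, along the subsequence,

$$\|v\|^2=\lim\langle v,v_k\rangle\le\lim\int|v'(x_k-x^*)|\,dt=0.$$

Hence $v_k\to0$ weakly, and

$$\int|\varphi'(x_k-x^*)|\,dt=2\langle\varphi,v_k\rangle-\langle\varphi,x_k-x^*\rangle\to0.$$

For the last assertion, take $\varphi$ to be the density of $\pi$ times each coordinate vector of $R^d$. Q.E.D.

*Proof of Proposition 1:* Write $p_k=\nabla f(x_k)=A^*\nabla g(Ax_k)$. By (7), a trial that passes either test satisfies (5), and a trial that fails either test violates (4).

a) Let $x_k\to\bar x$ weakly along a subsequence. Along it, $Ax_k\to A\bar x$, so $f(x_k)\to f(\bar x)$ and $p_k\to\nabla f(\bar x)$ in norm. Since $\{f(x_k)\}$ is nonincreasing, (5) gives $\|x_{k+1}-x_k\|^2/a_k\to0$.

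We claim that along a further subsequence there are $b_k\in(0,\bar s]$ such that $y_k=x_k(b_k)$ satisfies

$$\|x_k-y_k\|/b_k\to0. \tag{11}$$

If $a_k$ is bounded away from zero on a further subsequence, take $b_k=a_k$. Otherwise $a_k\to0$, and the trial $b_k=a_k/\beta$ eventually has failed. Then $0<\|x_k-y_k\|\le b_k\|p_k\|\to0$. By (7), the failure of (4), and the mean value theorem,

$$(1-\sigma)\frac{\|x_k-y_k\|^2}{b_k}<\langle p_k,x_k-y_k\rangle-f(x_k)+f(y_k)=o(\|x_k-y_k\|).$$

This proves (11). For $z\in Q$, (7) and (11) now yield

$$\langle\nabla f(\bar x),\bar x-z\rangle=\lim\langle p_k,y_k-z\rangle\le\lim\frac{\langle x_k-y_k,y_k-z\rangle}{b_k}=0.$$

So $\bar x$ is stationary.

The same argument, applied at a fixed point $x$, shows that $x$ is stationary if all trials fail. But at a stationary point $x(a)=x$, and the first trial passes. The search therefore always terminates.

b) Let $\Delta_k=\langle p_k,x_k-x_{k+1}\rangle\ge0$. Under (4), $\Delta_k\le[f(x_k)-f(x_{k+1})]/\sigma$. Under (5), with Lipschitz constant $L$,

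$$\Delta_k\le f(x_k)-f(x_{k+1})+\frac L2\|x_k-x_{k+1}\|^2\le\Big(1+\frac{L\bar s}{2\sigma}\Big)[f(x_k)-f(x_{k+1})].$$

In both cases

$$\sum_ka_k\Delta_k<\infty. \tag{12}$$

The set $Z=\{z\in Q\mid f(z)\le\inf_kf(x_k)\}$ is nonempty. For $z\in Z$, quasiconvexity gives $\langle p_k,x_k-z\rangle\ge0$. By (7), (8), and (12), $\|x_k-z\|$ converges for each $z\in Z$. All weak limit points lie in $Z$, because $f$ is weakly continuous.

If $z_1,z_2$ are two weak limit points, then $\langle x_k,z_1-z_2\rangle$ converges, which forces $z_1=z_2$ (Opial's argument). Thus $x_k$ converges weakly to some $x^*\in Z$, and $x^*$ is stationary by a).

Summing (8) with $z=x^*$ gives (9). Lemma 2 applies with $w_k=-a_kp_k$ and $W$ the range of $A^*$.

c) A dominated $Q$ is weakly compact, so the minimum is attained. Norm convergence follows from b) and the dominated convergence theorem. Q.E.D.

*Corollary 1.1:* Under the assumptions of Proposition 1b), if $\Omega$ has finite measure, then $x_k\to x^*$ in $L^q$ for every $1\le q<2$.

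*Proof:* The sequence is bounded in $L^2$ and converges in measure, so Vitali's theorem applies. Q.E.D.

*Corollary 1.2:* Let $\nabla f$ have Lipschitz constant $L$ on $Q$. Then Proposition 1 also holds for arbitrary step sizes satisfying $\epsilon\le a_k\le2(1-\epsilon)/L$, where $0<\epsilon<1$.

*Proof:* By (7), $f(x)-f[x(a)]\ge(1/a-L/2)\|x-x(a)\|^2$. Hence (5) accepts $s_k=a_k$ when $\sigma=\epsilon$. Q.E.D.

## III. The Case of Simple Bounds: Nonconvex Costs and the Nonnegative Cone

We now take

$$Q=\{x\in H\mid l(t)\le x(t)\le r(t)\text{ a.e.}\}, \tag{13}$$

where $l$ and $r$ are measurable, may take infinite values, and are such that $Q$ is nonempty. We may assume $d=1$, since componentwise bounds reduce to this case on $\Omega\times\{1,\dots,d\}$. The projection is pointwise truncation, and $Ax=\int b(t)x(t)\,dt$ for some $b\in L^2(\Omega;R^m)$.

For these constraints, compactness does not depend on any convexity of the cost.

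*Proposition 2:* Let $Q$ be given by (13), let $f$ have the form (3), and let $\{x_k\}$ be generated by (1) with either version of the rule.

a) If $\{x_k\}$ is bounded, then every subsequence has a further subsequence that converges weakly and almost everywhere to a stationary point.

b) If $l$ and $r$ are square integrable, then $\{x_k\}$ is relatively compact in norm. Consequently it has limit points in norm, every weak limit point is one of them, and the distance from $x_k$ to the set of stationary points tends to zero.

The proof is in the Appendix. It rests on two properties of the scalar truncated recursion, which is the stop operator of hysteresis theory [18]. The recursion depends on its data in a Lipschitz manner, and it forgets its initial value after a large net displacement.

It remains to ask whether domination is needed for norm convergence. The basic test case is

$$Q=\{x\mid x(t)\ge0\text{ a.e.}\},\qquad f(x)=\tfrac12|Ax-y|^2,\qquad y\in A(Q). \tag{14}$$

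Here Proposition 1b) gives convergence in measure for every $m$. Whether norm convergence is guaranteed depends on $m$.

*Proposition 3:* For problem (14) with $m\le2$, every sequence generated by (1) with either version of the rule converges in norm to a minimizer.

*Proposition 4:* There is an instance of (14) with $H=\ell^2$, $m=3$, $AA^*=I$, and $y=0$ that has the following property. For some $x_0\in Q$, iteration (1) with $a_k=1$ converges weakly to $0$, while $\|x_k\|^2\ge1/2$ for all $k$. These step sizes are the ones produced by either version of the rule when $s_k=1$ and $\sigma\le1/2$.

Both proofs are in the Appendix. The sequence in Proposition 4 has no limit point in norm. Thus domination cannot be omitted from Proposition 1c), and boundedness of the iterates is not enough for the conclusion of Proposition 2b).

## IV. Optimal Control and Alternating Projections

*Example 1:* In problem (2), let $F$ be integrable, $B$ square integrable, and $G$ continuously differentiable. The terminal state is a continuous affine function of the control, so the cost has the form (3). The same is true if $G$ depends on the state at finitely many times.

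If $G$ is convex and the sets $U(t)$ are closed, convex, and uniformly bounded, then the controls generated with test (4) converge in $L^2$ to an optimal control. This covers boxes, balls, and simplices, whether or not singular arcs occur. If $G$ is nonconvex and the $U(t)$ are uniformly bounded boxes, then every subsequence of controls has a further subsequence converging in $L^2$ to a stationary control.

*Example 2:* Let $M=\{x\mid Ax=y\}$ be a closed affine subspace of codimension $m$, normalized so that $AA^*=I$. Then $f(x)=\frac12|Ax-y|^2$ equals $\frac12\operatorname{dist}(x,M)^2$, and $x-\nabla f(x)=P_Mx$. Iteration (1) with unit steps becomes

$$x_{k+1}=P_QP_Mx_k. \tag{15}$$

By the inequality in the proof of Corollary 1.2, and by (7),

$$f(x)-f[x(1)]\ge\langle\nabla f(x),x-x(1)\rangle-\tfrac12\|x-x(1)\|^2\ge\tfrac12\langle\nabla f(x),x-x(1)\rangle,$$

where the first step uses that $\nabla f$ has Lipschitz constant one. Hence both tests accept the unit step when $\sigma\le1/2$.

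By Proposition 1, (15) converges in norm for every finite $m$ if $Q$ has the form (6) and is dominated. If $Q$ is the nonnegative cone and meets $M$, Proposition 3 gives norm convergence for $m\le2$, and Proposition 4 gives a counterexample for $m=3$. Adding coordinates that $M$ constrains to be zero gives a counterexample for each $m>3$. The conjecture of [13] is therefore true in codimension at most two and false in every larger codimension.

## V. Conclusions

For costs of the form (3) in $L^2$, the stationarity theorem of [3] can be accompanied by the existence of limit points in norm. With dominated pointwise constraints, the whole sequence converges for quasiconvex costs under test (4). With square-integrable bounds, the sequence is relatively compact for every continuously differentiable $g$. For consistent least squares problems on the nonnegative cone, rank two is the largest rank for which norm convergence is assured.

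The proofs use the finite rank of $A$ in an essential way, so they do not cover general state-dependent running costs or nonlinear dynamics. We have also not determined whether Proposition 2 extends to general sets (6).

## Appendix

### Proof of Proposition 2

Put $\xi_k=-a_k\nabla g(Ax_k)$ and $S_k=\sum_{i<k}\xi_i$. Then

$$x_{k+1}(t)=\min\{r(t),\max\{l(t),\,x_k(t)+b(t)'\xi_k\}\}. \tag{A1}$$

If $\{x_k\}$ is bounded, so is $\{\xi_k\}$. We prove the following statement, in which the cost plays no role.

*Claim.* If $x_0\in Q$, (A1) holds, and both $\{x_k\}$ and $\{\xi_k\}$ are bounded, then every subsequence of $\{x_k\}$ has a further subsequence converging in measure.

A bounded sequence in $L^2$ that converges almost everywhere converges weakly to the same limit. Hence the claim and Proposition 1a) give part a). Part b) then follows by dominated convergence.

For $j\le k$, let $x_{j,k}$ be the function obtained by applying steps $j,\dots,k-1$ of (A1) to $x_0$ in place of $x_j$. Let

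$$R(j,k)=\max_{j\le i\le k}|S_k-S_i|.$$

*Step 1.* We show that any sequence of functions $x_{j,k}$ with $R(j,k)\le R$ has a subsequence converging almost everywhere.

We can write $x_{j,k}(t)=\Psi_{j,k}(x_0(t),l(t),r(t),b(t))$ for a function $\Psi_{j,k}$ of finitely many variables. Split its domain into four classes, according to which of the two bounds are finite. Take two parameter values in one class, with vectors $b$ and $\tilde b$. Let $\gamma$ be the largest absolute difference between their initial values and their corresponding finite bounds.

Minimum and maximum preserve order and commute with the addition of constants. So the difference $\delta_i$ of the two scalar trajectories satisfies

$$\delta_j\le\gamma,\qquad\delta_{i+1}\le\max\{\delta_i+(b-\tilde b)'\xi_i,\ \gamma\}.$$

By iteration and symmetry, $|\delta_k|\le\gamma+R|b-\tilde b|$.

Thus the functions $\Psi_{j,k}$ are equi-Lipschitz on each class. Comparison with $\tilde b=0$ shows that they are pointwise bounded. The Arzelà–Ascoli diagonal argument gives a subsequence converging at every parameter value.

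*Step 2.* We show that, at almost every $t$ where $x_{j,k}(t)\ne x_k(t)$,

$$|b'(S_k-S_j)|\le|x_k-x_j|+|x_k-x_0|. \tag{A2}$$

The scalar trajectories started at time $j$ from $x_j(t)$ and $x_0(t)$ remain ordered, and they coincide forever if they meet. At such a $t$ we may therefore label them so that $p_i<q_i$ for $j\le i\le k$.

Since $p_{i+1}<r$, we have $p_{i+1}\ge p_i+b'\xi_i$. Since $q_{i+1}>l$, we have $q_{i+1}\le q_i+b'\xi_i$. Summing, and using $p_k\le x_k\le q_k$, we get

$$x_k-q_j\le b'(S_k-S_j)\le x_k-p_j.$$

As $\{p_j,q_j\}=\{x_j,x_0\}$, this proves (A2).

*Step 3.* We prove the claim by induction on $m$. The case $m=0$ is trivial. If $R(0,k)$ is bounded along infinitely many indices of the given subsequence, Step 1 applies, because $x_k=x_{0,k}$. Assume therefore that $R(0,k)\to\infty$ along the subsequence.

For each positive integer $N$ and all large $k$ in the subsequence, let $j(N,k)$ be the largest $j\le k$ with $|S_k-S_j|\ge N$. Then

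$$R(j(N,k),k)\le N+\sup_i|\xi_i|.$$

By Step 1 and diagonal extraction, we may assume that for every $N$ the functions $x_{j(N,k),k}$ converge in measure and that

$$S_k-S_{j(N,k)}\to z_N,\qquad|z_N|\ge N.$$

Restrict $N$ to a subsequence along which $z_N/|z_N|$ converges to a unit vector $\nu$.

On $\Omega_0=\{t\mid b(t)'\nu=0\}$, the recursion is unchanged when $\xi_k$ is projected on $\nu^\perp$. The induction hypothesis gives a further subsequence converging in measure on $\Omega_0$.

On $\Omega_1=\Omega\setminus\Omega_0$ we have $|b(t)'z_N|\to\infty$ pointwise. The right side of (A2) is bounded in $L^2$, uniformly in $j$ and $k$. Chebyshev's inequality and Fatou's lemma therefore give, for every $\tau>0$,

$$\limsup_k\ \pi\{t\in\Omega_1\mid x_k\ne x_{j(N,k),k}\}\le\frac C{\tau^2}+\pi\{t\in\Omega_1\mid|b'z_N|\le\tau\},$$

where $C$ is independent of $N$ and $\tau$. The right side can be made arbitrarily small by choosing first $\tau$ and then $N$. Since $x_{j(N,k),k}$ converges in measure for each $N$, the subsequence of $\{x_k\}$ is Cauchy in measure on $\Omega_1$. This completes the induction. Q.E.D.

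### Proof of Proposition 3

Adding a zero row to $A$ if necessary, assume $m=2$. By Proposition 1b), $x_k$ converges weakly and in measure to a minimizer $x^*$. In particular, it suffices to dominate the sequence by a function in $L^2$.

Put $e_k=Ax_k-y$, $\xi_k=-a_ke_k$, and $S_k=\sum_{i<k}\xi_i$. The numbers $|e_k|$ decrease to zero. Summing (8) and using (12), we obtain for each $z\in Q$ a constant $C(z)$ such that

$$\sum_{i<k}a_i|e_i|^2+(Az-y)'S_k\le C(z)\qquad\text{for all }k. \tag{A3}$$

The choice $z=x^*$ shows that $\sum_ia_i|e_i|^2<\infty$.

Iterating $x_{k+1}=\max\{0,x_k+b'\xi_k\}$ gives Lindley's formula

$$x_k=\max\Big\{x_j+b'(S_k-S_j),\ \max_{j<i\le k}b'(S_k-S_i)\Big\},\qquad j\le k. \tag{A4}$$

If $y$ is interior to $A(Q)$, then $\{S_k\}$ is bounded by (A3), and (A4) gives domination.

Otherwise the convex cone $A(Q)$ has a supporting line at $y$, which passes through the origin. After an orthogonal change of coordinates in $R^2$, we have $y=(y^1,0)$ and $b=(b^1,b^2)$ with $b^2\ge0$ a.e. The second coordinate of $S_k$ is then nonincreasing. Denoting the first coordinate by $X_k$, we get

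$$x_k\le\max\Big\{x_j+b^1(X_k-X_j),\ \max_{j<i\le k}b^1(X_k-X_i)\Big\}. \tag{A5}$$

If $\{X_k\}$ is bounded, we again have domination. This happens whenever $y\ne0$, by (A3) with $z=0$ and $z=2x^*$.

There remains the case in which $y=0$ and $\{X_k\}$ is unbounded. Reversing the first axis if necessary, assume $\sup_kX_k=\infty$. Discard the set $\{b=0\}$, on which the iterates are constant.

We check that $x^*=0$. Since $Ax^*=0$, the function $x^*$ vanishes on $\{b^2>0\}$. The set $\{b^2=0,\ b^1>0\}$ is null, because on it $x_k\ge b^1X_k$ while $\{x_k\}$ is bounded. The equation $\int b^1x^*\,dt=0$ then forces $x^*=0$ on the remaining set.

By the proof of Proposition 1b), $\rho=\lim\|x_k\|^2$ exists. We must show that $\rho=0$.

Fix $j$, and let $k>j$ tend to infinity through the indices with $X_{k+1}>\max_{i\le k}X_i$. Put $\epsilon_k=X_{k+1}-X_k$. Along these indices,

$$0<\epsilon_k\le\bar s|e_k|,\qquad X_k\to\infty,\qquad X_i-X_k\le\epsilon_k\quad(i\le k).$$

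Let $i_k$ minimize $X_i$ over $j\le i\le k$, and put $T_k=X_k-X_{i_k}\ge0$. Then

$$T_k\epsilon_k\le\bar s\sum_{i<k}a_i|e_i||e_k|\to0. \tag{A6}$$

Indeed, each term tends to zero and is bounded by the summable quantity $a_i|e_i|^2$.

Let $\Omega_+=\{b^1\ge0\}$ and $\Omega_-=\{b^1<0\}$. On $\Omega_-$, (A5) gives, for $j\le i\le k$,

$$x_k\le\max\{0,\ x_i-|b^1|(X_k-X_i)\}+\epsilon_k|b^1|. \tag{A7}$$

Taking $i=j$ and using dominated convergence, we find that $\int_{\Omega_-}x_k^2\,dt\to0$. Taking $i=i_k$ and using $\tau\max\{0,x-\tau\}\le x^2/4$ for $\tau\ge0$, we find that

$$T_k\int_{\Omega_-}|b^1|x_k\,dt\le\tfrac14\|x_{i_k}\|^2+T_k\epsilon_k\|b^1\|^2. \tag{A8}$$

On $\Omega_+$, (A5) gives $x_k\le x_j+T_kb^1$. Moreover, $\epsilon_k>0$ means that $\int b^1x_k\,dt<0$. Hence

$$\int_{\Omega_+}x_k^2\,dt\le\langle x_k,x_j\rangle+T_k\int_{\Omega_+}b^1x_k\,dt\le\langle x_k,x_j\rangle+T_k\int_{\Omega_-}|b^1|x_k\,dt.$$

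Since $x_k\to0$ weakly, (A6) and (A8) yield $\rho\le\frac14\sup_{i\ge j}\|x_i\|^2$. Letting $j\to\infty$ gives $\rho\le\rho/4$, so $\rho=0$. Q.E.D.

### Proof of Proposition 4

As in Hundal's example [9], the iterates will be turned through many small angles with little loss of norm. Here two linear equations define a chain of faces of a cone, and a third equation forces the iterates along the chain.

Let $J\ge2$ be an integer, to be chosen below. Write the elements of $H=\ell^2$ as $x=(u,w)$, with $u=(u_n)_{n\ge1}$ and $w=(w_j)_{j\ge J}$. Define $C:H\to R^2$ by

$$Cx=\sum_{n\ge1}2^{-n}u_n\,(1,2^{-n})-\sum_{j\ge J}\frac{w_j}{j}\,(1,j^{-2}),$$

and consider the closed convex cones

$$K_j=\{x\in Q\mid Cx=0,\ w_i=0\text{ for }i<j\},\qquad j\ge J.$$

*Step 1.* There is a constant $c>0$, independent of $j$ and $J$, such that

$$\operatorname{dist}(x,K_{j+1})\le c/j\qquad\text{for }x\in K_j,\ \|x\|\le1. \tag{A9}$$

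For such an $x$, let $\Gamma=\sum_n2^{-n}u_n=\sum_{i\ge j}w_i/i$. The second equation in $Cx=0$ gives $\sum_n4^{-n}u_n\le j^{-2}\Gamma$. Thus the indices with $2^{-n}>2j^{-2}$ contribute at most $\Gamma/2$ to $\Gamma$. The other indices contribute at most $4j^{-2}$, because $u_n\le1$. It follows that

$$\mu:=w_j/j\le\Gamma\le8j^{-2}.$$

Put $\psi=(j+1)^{-2}$, choose $n$ with $\psi/4<2^{-n}\le\psi/2$, and let

$$\eta=\mu\,\frac{j^{-2}-\psi}{\psi-2^{-n}}\le\frac{6\mu}{j}.$$

Set $w_j$ to zero, increase $w_{j+1}$ by $(j+1)(\mu+\eta)$, and increase $u_n$ by $2^n\eta$. The resulting change in $Cx$ is

$$\mu(1,j^{-2})-(\mu+\eta)(1,\psi)+\eta(1,2^{-n})=0.$$

The new point lies in $K_{j+1}$, and each of the three coordinates has changed by $O(1/j)$. This proves (A9).

*Step 2.* We have $K_j\ne\{0\}$, and there is a constant $c_j$ such that

$$\operatorname{dist}(x,K_j)\le c_j\Big(|Cx|+\sum_{J\le i<j}w_i\Big)\qquad\text{for }x\in Q. \tag{A10}$$

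Choose $n$ with $2^{-n}<j^{-2}$. The vectors $(1,1/2)$, $(1,2^{-n})$, and $-(1,j^{-2})$ positively span $R^2$. A nontrivial nonnegative combination of them vanishes, which gives a nonzero element of $K_j$.

Also, each $v\in R^2$ equals $Cz$ for some $z\ge0$ supported on $u_1,u_n,w_j$, with $\|z\|$ at most a fixed multiple of $|v|$. To obtain (A10), set the coordinates $w_i$, $i<j$, to zero, and add such a $z$ to cancel the remaining value of $C$.

*Step 3.* Choose $J$ so that $\sum_{j\ge J}(c/j)^2\le1/4$, and choose a unit vector $x_0\in K_J$. For a nonzero square-summable sequence $h=(h_j)_{j\ge J}$, let

$$M_h=\{(u,w)\mid C(u,w)=0,\ \langle h,w\rangle=0\}.$$

The three defining functionals are linearly independent. Hence $M_h$ has codimension three, and $P_{M_h}$ depends continuously on $h$ in operator norm. Let $x_k(h)$ be the iterates of $P_QP_{M_h}$ started at $x_0$. For each fixed $k$, $x_k(h)$ is continuous in $h$.

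We have

$$\|x_{k+1}(h)\|^2\le\|x_k(h)\|^2-\operatorname{dist}(x_k(h),M_h)^2.$$

Thus $\|x_k(h)\|^2$ decreases to a limit $N(h)$, and $\operatorname{dist}(x_k(h),M_h)\to0$. We claim that, for every $k$,

$$N(h)\ge\|x_k(h)\|^2-\operatorname{dist}(x_k(h),Q\cap M_h)^2. \tag{A11}$$

Let $z$ be the projection of $x_k(h)$ on the cone $Q\cap M_h$. The map $P_QP_{M_h}$ is nonexpansive and fixes $\tau z$ for every $\tau>0$. Hence

$$\|x_i(h)-\tau z\|^2\le\|x_k(h)-\tau z\|^2\qquad\text{for }i\ge k.$$

Expanding, dividing by $\tau$, and letting $\tau\to\infty$ gives $\langle x_i(h),z\rangle\ge\langle x_k(h),z\rangle=\|z\|^2$. So $N(h)\ge\|z\|^2$, which is (A11).

*Step 4.* We construct sequences $h^{(j)}$, $j\ge J$, whose entries are positive at $J,\dots,j$ and zero elsewhere, such that

$$N(h^{(j)})\ge1-2\sum_{i=J}^{j}(c/i)^2. \tag{A12}$$

For any sequence with this sign pattern, $Q\cap M_{h^{(j)}}=K_{j+1}$.

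Take $h^{(J)}$ to be the coordinate vector with index $J$. Then (A12) follows from (A9) and (A11) with $k=0$.

Suppose that $h^{(j-1)}$ has been chosen. Its iterates are nonnegative and approach $M_{h^{(j-1)}}$. Therefore their images under $C$, and their coordinates $w_J,\dots,w_{j-1}$, tend to zero. By (A10), their distance to $K_j$ tends to zero. They lie in the unit ball, so (A9) gives

$$\limsup_k\operatorname{dist}(x_k(h^{(j-1)}),K_{j+1})\le c/j.$$

We can therefore fix $k$ such that, at $h=h^{(j-1)}$,

$$\|x_k(h)\|^2-\operatorname{dist}(x_k(h),K_{j+1})^2>N(h^{(j-1)})-2(c/j)^2.$$

By continuity, this inequality persists when the $j$th entry of $h$ is raised from zero to a sufficiently small number in $(0,2^{-j})$. Call the resulting sequence $h^{(j)}$. Then (A11) gives (A12).

The sequences $h^{(j)}$ converge in $\ell^2$ to a sequence $h$ with all entries positive. For each fixed $k$, continuity and (A12) give

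$$\|x_k(h)\|^2=\lim_j\|x_k(h^{(j)})\|^2\ge\tfrac12.$$

On the other hand, $Q\cap M_h=\{0\}$. Indeed, $\langle h,w\rangle=0$ forces $w=0$, and then the first equation in $Cx=0$ forces $u=0$.

Let the rows of $A$ be an orthonormal basis of $M_h^\perp$. By Example 2, $\{x_k(h)\}$ is the sequence generated by the Armijo rule with $s_k=1$ and $\sigma\le1/2$. By Proposition 1b), it converges weakly to the only minimizer, which is $0$. Q.E.D.
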